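# Approximation ratios below 2 for facility location problems with subadditive cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article concerns metric facility location in which the cost of a facility is a non-decreasing subadditive function of the demand it serves. Gabor and van Ommeren gave a $2(1+\varepsilon)$-approximation algorithm for this problem, and 2 is the best published ratio even for soft capacities and unit demands. For unit demands we give a randomized 1.92-approximation algorithm. For arbitrary unsplittable demands we give a deterministic algorithm that loses a factor $3/2+\varepsilon$ on the facility cost and a factor $O(\varepsilon^{-3})$ on the transportation cost. The constant $3/2$ is optimal unless P = NP. For such demands we also obtain a randomized $(2-\varepsilon_0)$-approximation algorithm, where $\varepsilon_0>0$ is a very small absolute constant.

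*MSC:* 68W25; 90B80

*Keywords:* Approximation algorithms; Subadditive functions; Soft capacities; Bifactor approximation

## 1. Introduction

A facility location problem asks for an assignment of demand points to locations that minimizes the sum of facility and transportation costs. If a facility pools servers or inventory, its cost is often a subadditive function of its load. Gabor and van Ommeren [5] studied this model and gave a $2(1+\varepsilon)$-approximation algorithm, and a 2-approximation algorithm for a subclass of cost functions. They build on the 2-approximation algorithm of Mahdian et al. [13] for the *soft capacitated* problem, in which a load $\ell$ at location $i$ costs $f_i\lceil \ell/u_i\rceil$. We know of no published ratio below 2, even for soft capacities and unit demands.

The uncapacitated problem is much better understood. Guha and Khuller [6] proved a lower bound of about 1.463, and Li [11] obtained the ratio 1.488. The gap was recently closed by work of OpenAI [15] and Hajiaghayi et al. [7]. The transportation factor 2 of the greedy algorithm of Jain et al. [8] has also been improved [4,2,7]. These results do not lower the ratio for our problem through the reductions of [5,13], because replacing $f\lceil \ell/u\rceil$ by $f+f\ell/u$ can already double the facility cost.

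We prove the following results. Guarantees of randomized algorithms refer to the expected cost.

* For **unit demands**, there is a randomized 1.92-approximation algorithm (Theorem 11). This includes the soft capacitated problem with unit demands.
* For **arbitrary unsplittable demands**, the facility factor can be reduced to $3/2+\varepsilon$, with transportation factor $O(\varepsilon^{-3})$ (Theorem 14). Unless P = NP, no facility factor below $3/2$ is possible with a constant transportation factor (Theorem 2).
* For arbitrary unsplittable demands, there is a randomized algorithm whose ratio is an absolute constant smaller than 2 (Theorem 15). This last gain is very small. We do not prove the ratio 1.92 for such demands.

The idea for unit demands is that linearization is wasteful only when the last block of capacity at a facility is nearly empty. We modify the greedy algorithm of [8] so that facilities open at a discount and distant demand pays a surcharge. The discount is recovered by emptying the last block or by re-optimizing locally.

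Several ingredients are borrowed. Our analysis of the greedy phase is a form of dual fitting [8,13]. Sampling from a configuration LP before running another algorithm is the method of Bansal et al. [1]. Local enumeration at isolated clusters appears in Li's work on capacitated $k$-median [12]. In Section 3.2, centres are selected in the manner of Mettu and Plaxton [14], and a nearest-neighbour forest is 2-coloured as in Charikar et al. [3].

Section 2 defines the problem and proves the lower bound. Section 3 contains the algorithms, and Section 4 lists what remains open. A standard LP argument is given in the Appendix.

## 2. The facility location problem with subadditive costs

We are given a set $D$ of $n$ demand points, a set $\mathcal F$ of locations and a metric $c$ on $D\cup\mathcal F$, in which distinct elements may have distance zero. Point $j$ has a positive integer demand $r_j$. Location $i$ has a non-decreasing cost function $v_i:\mathbb Z_{\ge0}\to\mathbb Q_{\ge0}$, which can be evaluated in polynomial time and satisfies
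$$v_i(0)=0,\qquad v_i(x+y)\le v_i(x)+v_i(y).$$
For any quantity $w_j$ indexed by demand points we write $w(S)=\sum_{j\in S}w_j$.

A solution assigns each demand point to one location. If $S_i$ is the set assigned to $i$, the facility cost and the transportation cost are
$$F=\sum_i v_i(r(S_i)),\qquad C=\sum_i\sum_{j\in S_i}r_j\,c(i,j).$$
The objective is to minimize $F+C$. The case of *unit demands* is $r_j=1$ for all $j$.

A *type* is a pair $g=(i,u)$ with $i\in\mathcal F$ and $u\in\{1,\dots,r(D)\}$. It has capacity $u_g=u$, cost $f_g=v_i(u)$ and unit cost $p_g=f_g/u$. Distances to a type are distances to its location. We use a type in two ways.

* A *bin* of type $g$ serves a set of demand at most $u_g$ and is charged $f_g$.
* An *outlet* of type $g$ serves any load $\ell$ and is charged $f_g+p_g\ell$.

**Remark 1.** For $g=(i,u)$, monotonicity and subadditivity give $v_i(\ell)\le f_g\lceil\ell/u\rceil\le f_g+p_g\ell$. Merging the loads at a common location does not increase the cost. We may therefore place several bins and outlets at one location and add their charges.

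### 2.1. Examples and a lower bound

Place $n$ unit demands at a single location with $v(\ell)=\lceil\ell/(n-1)\rceil$. The optimum is 2, while a fractional cover by bins costs $n/(n-1)$. So even the configuration LP has integrality gap 2, and our algorithms will be compared with integral solutions.

A second example gives the lower bound. An *$(\alpha,\beta)$-approximation algorithm* is a polynomial time algorithm whose output costs at most $\alpha F+\beta C$ for every solution with costs $F$ and $C$.

**Theorem 2.** *Let $\alpha<3/2$ and $\beta$ be constants. Unless P = NP, there is no deterministic $(\alpha,\beta)$-approximation algorithm for arbitrary unsplittable demands, even with two locations and identical soft capacities.*

**Proof.** Take an instance of PARTITION whose numbers sum to $2B$. Choose an integer $R$ with $2\alpha+3\beta B/R<3$. Create two locations at distance $3/R$, each with cost function $\lceil\ell/(R+B)\rceil$ and each with a co-located point of demand $R$. The given numbers become demands halfway between the locations.

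An equal partition yields $F=2$ and $C=3B/R$, so the algorithm returns a cost below 3. Suppose there is no equal partition. Moving a demand $R$ costs 3. If neither is moved, some load exceeds $R+B$ and $F\ge3$. Hence the algorithm would decide PARTITION. □

## 3. Approximation algorithms

**Definition 3.** A *reference solution* is a family of bins whose sets partition $D$. We call these bins *stars*. A star $a$ has a non-empty set $S_a$, and its type has cost $f_a$ and unit cost $p_a$. For $j\in S_a$ let $d_j=c(a,j)$, and put
$$L_a=p_a\,r(S_a)\le f_a,\qquad C_a=\sum_{j\in S_a}r_jd_j .$$

For general demands we restrict the set of types. Given $\eta>0$, let $G_\eta$ contain, for each $i$ and $k=0,\dots,\lceil\log_{1+\eta}r(D)\rceil$, the type $(i,u)$ with the largest $u$ such that $v_i(u)\le(1+\eta)^kv_i(1)$. These types are found by binary search. Every solution gives a reference solution with types in $G_\eta$ and $\sum_af_a\le(1+\eta)F$.

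We use two tools. The first is proved in the Appendix.

**Lemma 4.** *Fix rational $\lambda,\eta\in(0,1]$. In polynomial time one can serve a random subset of $D$ by bins so that the following hold.*

(a) *Every point is left unserved with the same probability $\mu\le e^{-\lambda}$.*

(b) *For every solution with costs $F$ and $C$, the expected cost is at most $(1+O(\eta))(\lambda F+(1-\mu)C)$.*

**Theorem 5** (Mahdian et al. [13]; for general demands see the proof of [5, Lemma 20]). *If each facility $g$ costs $f_g+p_g\ell$ for a load $\ell>0$, the metric problem has a $(1,2)$-approximation algorithm.*

### 3.1. A 1.92-approximation algorithm for unit demands

In this section all demands are 1, and we use all $n|\mathcal F|$ types. Fix a small $\varepsilon>0$ such that $1/(8\varepsilon)$ is an integer. We describe a two-phase procedure, which will be applied to the points left unserved by Lemma 4.

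**First phase.** The *price* of type $g$ for point $j$ is $x_{gj}=p_g+c(g,j)$. A clock $t$ runs from 0, and types are opened one at a time. Open types are called *hubs*. A hub $h$ opened at time $t_h$ has the *tariff*
$$A_h(x)=x+\tfrac13(x-2t_h)^+ .$$
With minima taken over the hubs currently open, and $\min\emptyset=\infty$, put
$$b_j(t)=\min\Big\{t,\ \min_h A_h(x_{hj})\Big\},\qquad \theta_g(t)=\min_{h\ne g}\Big(\tfrac87p_h+c(g,h)\Big).$$
We call $b_j(t)$ the *bid* of $j$. The *discount* $\delta_g(t)$ is
$$\min\Big\{\frac18,\ \frac{p_g}{\min\{4t,\theta_g(t)\}}\Big\},$$
rounded down to a multiple of $\varepsilon$. A quotient with denominator zero is read as $\infty$. A closed type $g$ is opened as soon as
$$\sum_j\big(b_j(t)-x_{gj}\big)^+\ \ge\ (1-\delta_g(t))f_g. \tag{1}$$
Each point then *pays* its term of this sum to $g$, and its bid drops by exactly that amount. Bids and discounts are updated after each opening, also when several openings occur at the same time.

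Between openings, the left side of (1) is continuous, non-decreasing and piecewise linear. The right side is a non-decreasing left-continuous step function. So the next opening time, if any, is well defined, and the process can be simulated in polynomial time.

Let $\alpha_j$ be the first time $t$ at which some open hub has $A_h(x_{hj})\le t$. After that time the bid of $j$ changes only through payments. The *home* of $j$ is the last hub to which it paid a positive amount. If it never paid, its home is a hub attaining its final bid.

Let $D_h$ be the set of points with home $h$. For $j\in D_h$ put $x_j=x_{hj}$ and $z_j=A_h(x_j)-x_j$. Let $\delta_h$ be the discount at which $h$ opened, and let $B_h\ge(1-\delta_h)f_h$ be the total it received. The *income* of $h$ is $I_h=B_h+x(D_h)$. Since $\alpha_j$ equals $x_j+z_j$ plus the payments of $j$,
$$\sum_h I_h=\alpha(D)-z(D). \tag{2}$$
Moreover, for every point $j$ and every hub $h$,
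$$\alpha_j\le\max\{t_h,A_h(x_{hj})\},\qquad x_j+z_j\le A_h(x_{hj}). \tag{3}$$

**Second phase.** Mark each hub independently with probability $q=3/20$. For each marked hub $h$, serve $D_h$ by a cheapest *plan*. A plan may use:

* at most $\varepsilon^{-2}$ bins;
* at most one outlet;
* any unmarked hubs $h'$, at a charge of $\frac87p_{h'}+c(h',j)$ for each point $j$ sent to $h'$.

A cheapest plan is found by enumerating the types and solving an assignment problem. Let $K_h$ be its total charge, including transportation.

An unmarked hub $h$ serves $D_h$ and the $k$ points sent to it. For such a hub put
$$K_h=f_h\Big\lceil\frac{|D_h|+k}{u_h}\Big\rceil+\sum_{j\in D_h}c(h,j)-\tfrac87p_hk .$$
By Remark 1, the resulting solution costs at most $\sum_hK_h$.

**Analysis.** Fix a reference solution. A hub $h$ *captures* a star $a$ if $p_h+c(a,h)\le t_h$. Let $h_a$ be the first hub that captures $a$, and let $t_a$ be its opening time. If there is none, let $t_a$ exceed all opening times and all $\alpha_j$.

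A point $j\in S_a$ is *early* if $\alpha_j<t_a$, and *late* otherwise. Let $b_j$ be the left limit of its bid at $t_a$, and let $\delta_a$ be the left limit at $t_a$ of the discount of the type of $a$. If $t_a=0$, take $b_j=0$ and $\delta_a=1/8$. Late points have $b_j=t_a$, and early points have $b_j\ge x_j+z_j$. Define
$$\beta_j=\max\{b_j,\ p_a+d_j\}+d_j,\qquad s_j=\beta_j-\alpha_j,$$
$$R_a=(1-\delta_a)f_a+L_a+2C_a-\beta(S_a).$$

**Lemma 6.** *For every star $a$:*

(a) *$s_j\ge0$ for all $j\in S_a$;*

(b) *$R_a\ge0$;*

(c) *$\delta_af_a\ge L_a/8-C_a/24-2\varepsilon f_a$.*

**Proof.** (a) If $j$ is late, then (3) applied to $h_a$ gives
$$\alpha_j\le A_{h_a}(t_a+d_j)\le\max\{t_a+d_j,\,2d_j\}\le\beta_j. \tag{4}$$
If $j$ is early and paid nothing before $t_a$, then $\alpha_j=b_j$. Otherwise let $h$ be the last hub it paid before $t_a$. Then $b_j=x_{hj}$, and $h$ does not capture $a$. Hence $\alpha_j\le t_h<p_h+c(a,h)\le b_j+d_j\le\beta_j$.

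(b) A type $g$ cannot open before time $p_g$. So the type of $a$ would capture $a$ if it were opened, and it is therefore closed before $t_a$. Taking left limits in (1) gives $\sum_{j\in S_a}(b_j-p_a-d_j)^+\le(1-\delta_a)f_a$. This also holds for $t_a=0$, and it is equivalent to (b).

(c) Assume $f_a>0$, and put $\ell=L_a/f_a\le1$ and $\delta'=\delta_a+\varepsilon$. We may assume $y=\delta'/\ell<1/8$, since otherwise there is nothing to prove. Then $\delta'\ge p_a/\Theta$, where $\Theta$ is the left limit at $t_a$ of the denominator in the discount.

For late $j$ we have $\Theta\le4b_j$, and for early $j$ we have $\Theta\le\frac87b_j+d_j$. In both cases $\Theta\le4(\beta_j-d_j)$. Sum over $S_a$ and use (b). With $\gamma=C_a/f_a+\varepsilon$ this gives $\delta'(1-\delta'+\ell+\gamma)\ge\ell/4$. Therefore
$$\gamma\ \ge\ \frac1{4y}-1-\ell(1-y)\ \ge\ \frac1{4y}-2+y\ \ge\ 3-24y\ \ge\ 3\ell-24\delta' ,$$
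where the third inequality is $(10y-1)^2\ge0$. Rearranging proves (c). □

For a hub $h$ and a star $a$, write $\tau=t_h$ and
$$P=p_h+c(a,h),\qquad Q=\min_{h'\ne h}\big(p_{h'}+c(a,h')\big),\qquad \Lambda=\max\Big\{\frac{7\tau}3,\ \frac{20P-10\tau}7\Big\}.$$
We say that $h$ *encloses* $a$ if $Q>\Lambda$. Distinguishing the cases $P\le7\tau/5$ and $P>7\tau/5$ shows that $\max\{\tau,P\}\le\frac35\Lambda$. In particular, an enclosing hub has $P<Q$, so each star is enclosed by at most one hub.

**Lemma 7.** *If $h$ encloses $a$ and $T=S_a\cap D_h$, then*
$$(1-\delta_a)f_a+L_a+2d(T)-\alpha(T)\ \le\ \Gamma_a:=R_a+\tfrac52s(S_a)+\tfrac12C_a .$$

**Proof.** The left side equals $R_a+s(T)+\sum_{j\in S_a\setminus T}(\beta_j-2d_j)$. It suffices to prove
$$\beta_j-\tfrac52d_j\le\tfrac52s_j\qquad\text{for }j\in S_a\setminus T. \tag{5}$$
This is immediate whenever $\alpha_j\le\frac52d_j$. Since the home of $j$ is not $h$, we have $Q\le x_j+d_j$.

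Suppose first that $j$ is late and $h_a=h$, so that $P\le\tau$. If $d_j\le2\tau/3$, then (3) gives $Q\le A_h(\tau+d_j)+d_j\le7\tau/3$, a contradiction. Thus $d_j>2\tau/3$, and (4) gives $\alpha_j\le\frac52d_j$.

In all other cases $\beta_j\ge Q>\Lambda$. Indeed, an early point has $\beta_j\ge x_j+d_j$, and a late point with $h_a\ne h$ has $\beta_j\ge t_a\ge Q$. By (3),
$$\alpha_j\le\max\big\{\tau,\ P+d_j,\ \tfrac43(P+d_j)-\tfrac23\tau\big\}.$$
The first two terms are at most $d_j+\frac35\Lambda$. The third is at most
$$\tfrac43d_j+\tfrac7{15}\Lambda=\tfrac29\cdot\tfrac52d_j+\tfrac79\big(d_j+\tfrac35\Lambda\big).$$
Hence $\alpha_j\le\frac52d_j$ or $\alpha_j\le d_j+\frac35\beta_j$. Either inequality implies (5). □

The next lemma bounds the cost of moving a point away from its home.

**Lemma 8.** *Let $j\in D_h\cap S_a$ and $M_j=\max\{8p_h,4\tau\}+8z_j+5s_j$.*

(a) *If $h$ encloses $a$, then $p_a+c(a,h)\le M_j$.*

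(b) *Otherwise, $\frac87Q+d_j-\frac7{10}c(h,j)\le M_j$.*

**Proof.** We drop the index $j$ and put $\bar x=\max\{\tau,x\}$. The tariff gives $\bar x\le2\tau+3z$, so by (3),
$$\beta\le\bar x+z+s\le2\tau+4z+s. \tag{6}$$

(a) If $j$ is early, then $P\le x+d\le\beta$. If it is late, then $P=\min\{P,Q\}\le t_a\le\beta$. Also $p_a\le\beta$. Thus $p_a+c(a,h)\le2\beta\le M_j$.

(b) Here $Q\le\Lambda$. If $j$ is late and $h_a\ne h$, then $Q+d\le\beta$ and (6) suffices. If $j$ is late and $h_a=h$, then $\Lambda=7\tau/3$ and $d\le\beta-\tau$. Hence $\frac87Q+d\le\frac{11}3\tau+4z+s$.

Let $j$ be early. Then $x+z+d\le\beta$, so $P\le x+d\le\bar x+s$ and $d\le\tau+s$. If $Q\le7\tau/3$, then $\frac87Q+d\le\frac{11}3\tau+s$. Otherwise
$$\tfrac87Q\le\tfrac{160}{49}(\bar x+s)-\tfrac{80}{49}\tau .$$
For $x\le\tau$ this gives $\frac87Q+d\le3\tau+5s$. For $x>\tau$ we have $d\le s$, and the expression in (b) is at most
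$$\big(\tfrac{160}{49}-\tfrac7{10}\big)(2\tau+3z)-\tfrac{80}{49}\tau+\tfrac7{10}p_h+\tfrac{209}{49}s\ \le\ \tfrac72\tau+\tfrac7{10}p_h+8z+5s\ \le\ M_j .\qquad\square$$

**Lemma 9.** *For every hub $h$,*
$$\mathbb E K_h\le I_h+z(D_h)+\tfrac56s(D_h)+\varepsilon f_h+\sum_{a\text{ enclosed by }h}\Big(\frac{f_a-L_a+\Gamma_a}{15}+\Big(\frac1{480}+\varepsilon\Big)f_a\Big).$$

**Proof.** All terms on the right are non-negative. If $f_h=0$, then $K_h\le I_h$. Otherwise rescale costs so that $p_h=1$, and write $u=u_h=f_h$ and $\delta=\delta_h$. Let $m\in\{1,\dots,u\}$ be congruent to $|D_h|$ modulo $u$.

*Step 1: a well-filled last block.* If $h$ is marked, it may put all of $D_h$ in one bin at its own location. This gives
$$K_h\le u-m+x(D_h)\le I_h+\delta u-m. \tag{7}$$
The same bound holds if $h$ is unmarked and receives $k\le u-m$ points. If it receives more, then
$$K_h\le u+x(D_h)-k/7\le I_h+\delta u-(u-m)/7 .$$
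For $m>u/8$ it follows that
$$\mathbb EK_h\le I_h+\delta u-qm-(1-q)(u-m)/7\le I_h .$$
The last inequality is linear in $m$, and it holds at $m=u/8$ and at $m=u$.

For $m\le u/8$, the bound $K_h\le I_h+\delta u-m$ holds in every outcome. We may therefore assume $m<\delta u$.

*Step 2: moving points.* Let $\theta$ be the final value of $\theta_h(t)$, attained at a hub $h_0$. Let $\mathcal E$ be the event that $h$ is marked and $h_0$ is not. If $h$ is the only hub, then $\theta=\infty$ and $\mathcal E$ only requires that $h$ is marked. We have $\Pr(\mathcal E)\ge q(1-q)>1/8\ge\delta$. So whenever $\mathbb E(K_h\mid\mathcal E)\le W$,
$$\mathbb EK_h\le(1-\delta)(I_h+\delta u-m)+\delta W. \tag{8}$$

We now define a set $O\subseteq D_h$ of movable points. Conditional on $\mathcal E$, each $j\in O$ can be served at an expected charge of at most $c(h,j)+e_j$, where
$$\delta e_j\le1+z_j+\tfrac56s_j. \tag{9}$$
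In addition, one outlet of fixed cost at most $\varepsilon u$ may be needed.

If $\theta\le1/\delta$, take $O=D_h$ and send points to $h_0$, with $e_j=\theta$.

Suppose $\theta>1/\delta$. Since $\theta_h(t)$ never increases, the definition of the discount gives $1/\delta\ge\max\{8,4\tau\}$. Thus $e_j=M_j$ satisfies (9). Call a star enclosed by $h$ *large* if $f_a>\varepsilon u$, and *small* otherwise. If there are more than $\varepsilon^{-2}$ large stars, their terms $\varepsilon f_a$ sum to more than $u$, and the lemma follows from Step 1. Assume there are at most $\varepsilon^{-2}$, and let $O$ consist of the points of $D_h$ that lie in no large star.

Points of small stars are sent to one outlet, whose type is that of a small star minimizing $p_a+c(a,h)$. By Lemma 8(a), the charge for such a point is at most $c(h,j)+M_j$.

If the star of $j$ is not enclosed by $h$, send $j$ to the hub $h'$ attaining $Q$, at a charge of at most $\frac87Q+d_j$. If $h'$ is marked, which has conditional probability at most $q$, send $j$ to $h_0$ instead. The charge is then at most $\theta+c(h,j)\le\frac87Q+d_j+2c(h,j)$. As $2q=3/10$, Lemma 8(b) bounds the expected charge by $c(h,j)+M_j$.

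*Step 3: the case $|O|\ge m$.* Move a set $O'$ of $m$ points of $O$, and keep the other points in one bin at the location of $h$. This saves a block of cost $u$, so we may take
$$W=I_h+\delta u-m-u+e(O')+\varepsilon u .$$
By (8) and (9),
$$\mathbb EK_h\le I_h-m+\delta e(O')+\varepsilon u\le I_h+z(O')+\tfrac56s(O')+\varepsilon u .$$

*Step 4: the case $|O|<m$.* Since $m\le|D_h|$, we are in the case $\theta>1/\delta\ge4\tau$. No point can have price at most $\tau$ both at $h$ and at another hub, as this would give $\theta\le\frac{15}7\tau$. Hence every point that paid $h$ has home $h$, and no point of $D_h$ paid another hub.

Each payment to $h$ is at most $\tau$, so $|D_h|\ge(1-\delta)u/\tau>\delta u>m$. It follows that $|D_h|\ge u+m$. Put $U=D_h\setminus O$ and $Y=B_h+x(U)$. Then $|U|\ge u$, and
$$I_h=Y+x(O),\qquad Y\ge(2-\delta)u,\qquad Y\ge\alpha(U)-z(U). \tag{10}$$

Serve $U$ by the bins of the large stars, whose total cost we denote by $F_U$, and move all of $O$. We may take
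$$W=F_U+d(U)+x(O)-|O|+e(O)+\varepsilon u .$$
By (8), (9) and $|O|<m$,
$$\mathbb EK_h\le I_h+z(O)+\tfrac56s(O)+\varepsilon u+\Delta,\qquad \Delta=\delta(1-\delta)u+\delta\big(F_U+d(U)-Y\big).$$
Let $w=\delta/(2-\delta)\le1/15$. From (10) and Lemma 7,
$$\Delta\le w\big[(2-\delta)(F_U+d(U))-Y\big]\le z(U)+w\sum_{a\text{ large}}\big[f_a-L_a+\Gamma_a+(\delta_a-\delta)f_a\big].$$
Finally, $w(\delta_a-\delta)\le\frac8{15}\delta(\frac18-\delta)\le\frac1{480}$. □

**Lemma 10.** *For every reference solution, with $F=\sum_af_a$, $L=\sum_aL_a$ and $C=\sum_aC_a$, the two phases have expected cost at most*
$$\tfrac{171}{160}F+\tfrac{97}{120}L+\tfrac{83}{40}C+O(\varepsilon)(F+C).$$

**Proof.** By Lemma 6, $\sum_hf_h\le\frac87\alpha(D)\le\frac{16}7(F+C)$. Sum Lemma 9 over the hubs, using (2) and the fact that each star is enclosed at most once. Up to $O(\varepsilon)(F+C)$, the expected cost is at most
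$$\alpha(D)+\big(\tfrac56+\tfrac16\big)s(D)+\tfrac1{15}\sum_aR_a+\frac{F-L}{15}+\frac C{30}+\frac F{480}.$$
The first three terms add up to at most $\beta(D)+\sum_aR_a$. By Lemma 6(c), this is at most $F+\frac78L+(2+\frac1{24})C+2\varepsilon F$. Collecting terms proves the lemma. □

**Theorem 11.** *The metric facility location problem with non-decreasing subadditive costs and unit demands has a randomized 1.92-approximation algorithm.*

**Proof.** Apply Lemma 4 with $\lambda=0.16$ and $\eta=\varepsilon$, and run the two phases on the unserved points.

Let an optimal solution have sets $S_i$ and costs $F$ and $C$. Give each non-empty $S_i$ the type $(i,|S_i|)$, delete the points already served, and discard empty stars. This is a reference solution for the remaining points. It has $\sum_af_a\le F$, $\mathbb E\sum_aL_a=\mu F$ and $\mathbb E\sum_aC_a=\mu C$. The total expected cost is therefore at most
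$$\big(\lambda+\tfrac{171}{160}+\tfrac{97}{120}\mu\big)F+\big(1+\tfrac{43}{40}\mu\big)C+O(\varepsilon)(F+C).$$
Since $\mu\le e^{-0.16}<0.8522$, both coefficients are below 1.918. A sufficiently small constant $\varepsilon$ gives the result. □

### 3.2. An optimal facility factor for general demands

Demands are now arbitrary and unsplittable. Fix a rational $0<\eta\le1/4$ and use only the types in $G_\eta$. Hubs, homes and plans are defined afresh.

The *level* $t_g$ of a type $g$ is the least $t\ge p_g$ such that
$$t\cdot r\big(\{j:c(g,j)\le\eta^3t\}\big)\ge f_g .$$
The set in this formula, for $t=t_g$, is the *ball* of $g$. Scan the types by non-decreasing level. Make $g$ a *hub* unless an earlier hub is within distance $\eta^2t_g$. The balls of the hubs are then disjoint.

A point in the ball of a hub has that hub as its *home*. Every other point $j$ has as its home a hub minimizing $\max\{t_h,c(h,j)/\eta^2\}$. Again $D_h$ denotes the set of points with home $h$.

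For distinct hubs put
$$w(h,h')=\max\{t_h,\ t_{h'},\ c(h,h')/\eta\},\qquad\theta_h=\min_{h'\ne h}w(h,h').$$
The minimizer is the *parent* of $h$, with ties broken by a fixed order on unordered pairs. The edges from hubs to their parents form a forest, and the parent $h'$ of $h$ satisfies $\theta_{h'}\le\theta_h$. If there is only one hub, it has no parent and $\theta_h=\infty$.

A *plan* for $h$ serves part of $D_h$ by at most one bin. It serves all remaining points of $D_h$ in one of two ways.

1. It opens an outlet $g$ with $p_g\le\theta_h$ and $c(g,h)\le\eta\theta_h$.
2. It sends them to the parent, at a charge of $(1+2\eta)\theta_h+c(h,j)$ per unit of demand of $j$.

If the parent uses a plan of the first kind, the charge in the second kind covers the unit cost of the parent's outlet and the transportation to it. A hub without a parent may use the second kind only if no points remain.

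Let $Y_h$ be the least cost of a plan of the first kind, and let $N_h\le Y_h$ be the least cost of any plan. Once the bin type and the destination are fixed, it remains to decide which of the points that prefer the bin are left out of it. This is a minimum knapsack problem. Hence plans of cost at most $(1+\eta)Y_h$ and $(1+\eta)N_h$ can be computed in polynomial time [10].

The algorithm 2-colours the forest. One colour class uses its plans of the first kind, and the other uses its unrestricted plans. The better of the two choices of class is returned. Its cost is at most
$$\frac{1+\eta}2\sum_h(Y_h+N_h). \tag{11}$$

Fix a reference solution with types in $G_\eta$. For $j\in S_a$ define
$$\pi_a=\frac{f_a+C_a/\eta^3}{r(S_a)},\qquad\pi_j=\frac{\pi_a+d_j/\eta^2}{1-\eta},\qquad\Pi_h=\sum_{j\in D_h}r_j\pi_j .$$
Markov's inequality gives
$$\pi_a\cdot r\big(\{j\in S_a:d_j\le\eta^3\pi_a\}\big)\ge f_a. \tag{12}$$
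As $p_a\le\pi_a$, the type of $a$ has level at most $\pi_a$. We can therefore choose a hub $h(a)$ with $t_{h(a)}\le\pi_a$ and $c(a,h(a))\le\eta^2\pi_a$. Call $a$ *local to $h$* if $h(a)=h$ and $\frac{1+\eta}{1-\eta}\pi_a<\theta_h$.

**Lemma 12.** *Let $h$ be a hub.*

(a) *Every $j\in D_h$ satisfies $t_h\le\pi_j$ and $c(h,j)\le\eta^2\pi_j$. Moreover, $f_h\le\Pi_h$.*

(b) *If $j\in D_h$ and the star of $j$ is not local to $h$, then $\theta_h\le(1+\eta)\pi_j$.*

(c) *If $a$ is local to $h$, then $f_a\le\sum_{j\in S_a\cap D_h}r_j\pi_j$.*

**Proof.** (a) Let $j\in S_a\cap D_h$. The hub $h(a)$ satisfies both inequalities for $j$, which settles the case that $j$ is in no hub's ball. Suppose $j$ is in the ball of $h$. It suffices to show $t_h\le\pi_j$. If $t_h>\pi_a$, then $h(a)$ was scanned before $h$, so
$$\eta^2t_h<c(h,h(a))\le\eta^3t_h+d_j+\eta^2\pi_a .$$
This gives $t_h\le\pi_j$. Summing over the ball of $h$ gives $f_h\le\Pi_h$.

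For the other two parts, note that (a) implies
$$w(h',h(a))\le\pi_j\qquad\text{whenever } j\in S_a\cap D_{h'}\text{ and }h'\ne h(a). \tag{13}$$

(b) If $h\ne h(a)$, use (13). Otherwise use the definition of a local star.

(c) By (13), a point $j\in S_a\setminus D_h$ has $\pi_j\ge\theta_h>\frac{1+\eta}{1-\eta}\pi_a$, so $d_j>\eta^3\pi_a$. Now apply (12). □

**Lemma 13.** *For every hub $h$, we have $Y_h+N_h\le3(1+4\eta)\Pi_h$.*

**Proof.** Write $\Pi=(1+4\eta)\Pi_h$. Suppose first that at most one star is local to $h$. Using $h$ itself as the outlet gives $Y_h\le2\Pi$ by Lemma 12(a).

To bound $N_h$, serve the points of $D_h$ in the local star, if there is one, by the bin of that star. By Lemma 12(c) and $d_j\le\eta^2\pi_j$, this costs at most $1+\eta^2$ times their share of $\Pi_h$. Send the other points to the parent. By Lemma 12(a) and (b), their charge per unit is at most
$$\big((1+2\eta)(1+\eta)+\eta^2\big)\pi_j\le(1+4\eta)\pi_j .$$
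Thus $N_h\le\Pi$. If $h$ is the only hub, all stars are local and no point needs a parent.

Suppose now that there are at least two local stars, and let $a_1,a_2$ be the first two in order of $\pi_a$. Both types are permitted as outlets. A point $j\in D_h$ with $\pi_{a_k}\le(1+\eta)\pi_j$ can use the outlet $a_k$ at a charge per unit of at most
$$(1+\eta^2)\pi_{a_k}+\eta^2\pi_j\le(1+4\eta)\pi_j .$$
By Lemma 12(b) and the ordering, this applies to all of $D_h$ for $k=1$, and to $D_h\setminus S_{a_1}$ for $k=2$.

The outlet $a_1$ alone therefore gives $Y_h\le\Pi+f_{a_1}$. The bin $a_1$ together with the outlet $a_2$ gives $Y_h\le\Pi+f_{a_2}$. Since $f_{a_1}+f_{a_2}\le\Pi_h$ by Lemma 12(c), we get $N_h\le Y_h\le\frac32\Pi$. □

**Theorem 14.** *For every $\varepsilon\in(0,1]$, the metric facility location problem with non-decreasing subadditive costs and arbitrary unsplittable demands has a deterministic $(3/2+\varepsilon,\,O(\varepsilon^{-3}))$-approximation algorithm.*

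**Proof.** A solution with costs $F$ and $C$ gives a reference solution with
$$\sum_h\Pi_h\le\frac{(1+\eta)F+2C/\eta^3}{1-\eta}.$$
Combine this with (11) and Lemma 13, and take $\eta$ to be a sufficiently small constant multiple of $\varepsilon$. □

**Theorem 15.** *There is an absolute constant $\varepsilon_0>0$ such that the problem of Theorem 14 has a randomized $(2-\varepsilon_0)$-approximation algorithm.*

**Proof.** We return the better of two solutions. The first comes from Theorem 14, with guarantee $(7/4,b)$ for some integer constant $b\ge1$. For the second, apply Lemma 4 with $\lambda=1/(16b)$, and serve the remaining points by Theorem 5, using the types in $G_\eta$ as outlets.

Let $F$ and $C$ be the costs of an optimal solution. If $C\le F/(8b)$, the first solution costs at most $\frac{15}8F$. Otherwise $F<8bC$. Up to $O(\eta)(F+C)$, the second solution then has expected cost at most
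$$(\lambda+1+\mu)F+(1+\mu)C\le\Big(2+\frac{\lambda^2}2\Big)F+\Big(2-\frac\lambda2\Big)C\le2(F+C)-\frac\lambda4C .$$
Since $C\ge(F+C)/(9b)$, a sufficiently small constant $\eta$ completes the proof. □

## 4. Conclusions

For metric facility location with subadditive costs, randomized algorithms achieve the ratio 1.92 with unit demands and a constant ratio below 2 with arbitrary unsplittable demands. In the latter case, the threshold for the facility factor is exactly $3/2$ unless P = NP.

The gap between the two ratios comes from Lemma 9. Its proof moves exactly the load of the last block and solves the local assignment problems exactly, and neither step is available for unsplittable demands. Obtaining a substantial overall improvement for those demands remains open. The enumeration in Section 3.1 also gives a polynomial of very large degree, and a practical version would be of interest.

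## Appendix A

**Proof of Lemma 4.** Put $\mu=(1-\lambda/n)^n\le e^{-\lambda}$. Introduce a variable $y_{g,S}\ge0$ for each $g\in G_\eta$ and each non-empty $S\subseteq D$ with $r(S)\le u_g$. Consider the LP
$$\min\sum_{g,S}y_{g,S}\Big(\lambda f_g+(1-\mu)\sum_{j\in S}r_jc(g,j)\Big)\quad\text{subject to}\quad\sum_{g,\,S\ni j}y_{g,S}\ge1\quad(j\in D).$$

Separating a dual vector $\xi$ is, for each type $g$, a knapsack problem with profits $\xi_j-(1-\mu)r_jc(g,j)$. A knapsack approximation scheme [10] either finds a violated constraint or certifies that $\xi$ is feasible once each $f_g$ is multiplied by $1+\eta$. In the latter case $\xi(D)\le(1+\eta)^2\lambda F+(1-\mu)C$ for every solution.

The ellipsoid method with this approximate separation, as in Karmarkar and Karp [9], therefore gives a feasible $y$ with polynomial support and value at most $(1+O(\eta))(\lambda F+(1-\mu)C)$. By splitting variables and deleting points from sets, we may make every covering constraint tight. Then $\sum y_{g,S}\le n$.

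Perform $n$ independent rounds. In each round draw at most one bin, choosing $(g,S)$ with probability $\lambda y_{g,S}/n$. Serve each point by the first drawn bin that contains it. A point is left unserved with probability $\mu$, and it is served by a given bin $(g,S)$ containing it with probability $(1-\mu)y_{g,S}$. Each bin is drawn $\lambda y_{g,S}$ times in expectation. The expected cost is thus at most the value of $y$. □
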